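# Pandora's Blind Spot: What Sequential Search Certifies About a Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Search-based scoring rules such as Pandora's Regret rank classifiers by the cost of testing classes until the true one is found. Suppose one calibrated classifier does at least as well as another for *every* vector of testing costs. How much worse can it be at a different task? For $K$ classes and payoffs in $[0,1]$, we prove that the largest possible shortfall is $1-2/\sqrt K+O(1/K)$. Equivalently, this is the largest Le Cam deficiency compatible with pairwise Blackwell dominance. If the second classifier solves the task perfectly and $K\ge5$, the first earns at least $2/(1+\sqrt{K-1})$. Finite inversive planes attain this bound for infinitely many $K$. We also determine the worst disagreement with accuracy and with log loss. Finally, comparing $m$ classes at a time does not improve the order of the guarantee until $m$ reaches roughly $\sqrt K$.

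## 1. Introduction

A hospital is choosing between two diagnostic models for one hundred equally common conditions. The first returns a shortlist consisting of the true condition and nine random others. The second names the true condition for ten patients in eleven and says nothing about the rest. Both report calibrated probabilities. The hospital simulates the diagnostic workup and finds equal expected bills. It changes the price of every test, and the bills are equal again. No price list separates the two models, although one has accuracy 10% and the other 91%.

Flores et al. (2026) show that expected search cost is a proper scoring rule, and propose it for model selection. A selected model is often reused for referral, triage or treatment. It is therefore natural to ask what a search-based comparison says about those other uses. We study the most favorable case, in which the comparison holds for all testing costs. Our contributions are as follows.

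**(1) We identify the order on classifiers that all searchers agree on.** It is Blackwell dominance on each pair of classes.

**(2) We determine what this order guarantees on an arbitrary task.** The worst shortfall lies between $1-2/\sqrt K$ and $1-2/(\sqrt K+13)$. For perfectly solvable tasks we prove a bound that is attained exactly.

**(3) We find the worst disagreement between search and two standard metrics.** The answer is exact for accuracy, and exact up to $o(1)$ for log loss.

**(4) We show that terms involving more classes help very little.** Even the constant $2$ is unchanged when dominance holds on every set of $o(K^{1/4})$ classes.

### 1.1 Related Work

**Search-based scoring rules.** Building on Weitzman (1979), Flores et al. (2026) split expected search cost into pairwise terms and prove propriety. Propriety compares different reports made from the same information. We use their decomposition to compare classifiers that hold different information.

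**Comparison of experiments.** The order is due to Blackwell (1953), and its quantitative form to Le Cam (1964). Pairwise comparison is known to be weaker in general (see Torgersen, 1991), but it suffices under extra structure. Pairwise sufficient statistics are sufficient in dominated families (Halmos and Savage, 1949). With monotone likelihood ratios, pairwise comparison governs monotone decision problems (Lehmann, 1988; Jewitt, 2007). Pairwise divergences also govern large fixed samples (Moscarini and Smith, 2002) and cheap sequential sampling (Li and Liu, 2026). For one observation and an arbitrary task, we know of no earlier bound on the shortfall better than the immediate $1-2/K$.

**Guessing and limited independence.** Unit-cost search is guessing. Its cost has been compared with entropy (Massey, 1994; McEliece and Yu, 1995) and with error probability (Sason and Verdú, 2018). Our accuracy bound is a consequence of that theory, which also gives our log loss bound up to an additive constant. Those inequalities concern symmetric functions of the forecast, so they cannot control tasks that depend on *which* classes are confused. Section 5 uses truncated inclusion–exclusion, as in Even et al. (1992). Linial and Nisan (1990) found a square-root threshold for the related problem of estimating a union from small intersections.

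## 2. The Comparison Problem

### 2.1 Classifiers and Search Cost

The true class $I\in[K]$ has a prior $\vec\pi$ with positive entries. A *classifier* $P=(P_1,\dots,P_K)$ gives the distribution of an output $X$, in a finite set, under each class. Its forecast is the posterior
$$p_i(x)=\frac{\pi_iP_i(x)}{\sum_j\pi_jP_j(x)}.$$

Given costs $\vec c\in\mathbb R_{>0}^K$, the searcher tests classes in decreasing order of $p_k/c_k$. Putting $j$ before $i$ wastes $p_ic_j$ in expectation, and this rule takes the cheaper order for every pair. Hence, as in Flores et al. (2026), the expected cost is
$$J_{\vec c}(P)=\sum_i\pi_ic_i+\sum_{i<j}\mathbb E\min(p_ic_j,\;p_jc_i).\tag{1}$$
Up to normalization, the expectation of any of their scores, including Pandora's Regret and the weighted Beta family, is an average of (1) over $\vec c$.

### 2.2 Search Dominance

We say that $P$ *search-dominates* $Q$, written $P\succeq_sQ$, if $J_{\vec c}(P)\le J_{\vec c}(Q)$ for all $\vec c$. They are *search-equivalent* if equality always holds. Define the *overlap*
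$$O^P_{ij}(t)=\sum_x\min\{P_i(x),\,tP_j(x)\},\qquad t>0.$$

**Proposition 2.1 (Search dominance is pairwise).** *The following are equivalent.*

1. $P\succeq_sQ$.
2. $O^P_{ij}(t)\le O^Q_{ij}(t)$ *for all $i,j$ and all $t>0$.*
3. *For every pair $i,j$, some Markov kernel maps $P_i$ to $Q_i$ and $P_j$ to $Q_j$.*

The proof is in Appendix A.1. In particular, search dominance does not depend on the prior, and it survives the deletion of classes.

### 2.3 Other Tasks

A *task* is a finite set of actions with payoffs $u(a,i)\in[0,1]$. Its value under $P$ is
$$V(P)=\mathbb E\max_a\sum_ip_i\,u(a,i).$$
We want to find
$$\Delta_K=\sup\{V(Q)-V(P):P\succeq_sQ\},$$
where the supremum runs over classifiers, priors and tasks on $K$ classes.

By Le Cam's randomization criterion, the supremum over priors and tasks for fixed $P,Q$ is the deficiency $\min_T\max_i\mathrm{TV}(TP_i,Q_i)$. Here $T$ is a Markov kernel and $\mathrm{TV}$ is half the $\ell_1$ distance. Thus $\Delta_K$ measures how well a single kernel can replace the $\binom K2$ kernels of Proposition 2.1.

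## 3. Pandora's Blind Spot

Using the kernel for the two most common classes shows that $\Delta_K\le1-2/K$. We now show that the correct margin is $2/\sqrt K$.

### 3.1 The Guarantee for Arbitrary Tasks

**Theorem 3.1 (Worst-case shortfall).** *For every $K\ge2$,*
$$1-\frac2{\sqrt K}\;\le\;\Delta_K\;\le\;1-\frac2{\sqrt K+13}.$$
*The lower bound holds already for search-equivalent classifiers.*

For the lower bound we use *list classifiers*. Such a classifier has weights $\mu(B)\ge0$ on subsets of $[K]$, with $\sum_{B\ni i}\mu(B)=1$ for every $i$. Under class $i$ it outputs each $B\ni i$ with probability $\mu(B)$. With a uniform prior, its forecast is uniform on the list. Put $\lambda(U)=\sum_{B\supseteq U}\mu(B)$. For $i\ne j$,
$$O_{ij}(t)=\lambda(\{i,j\})\min(1,t).\tag{2}$$
Search cost therefore depends only on how often each pair is listed together.

Let $P$ output a uniformly random $r$-set containing the true class. Let $Q$ output all of $[K]$ with probability $(r-1)/(K-1)$, and the true class alone otherwise. These are search-equivalent by (2). Under the uniform prior,
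$$\mathrm{Acc}(P)=\frac1r,\qquad \mathrm{Acc}(Q)=1-\frac{r-1}K.\tag{3}$$
Taking $r=\lceil\sqrt K\rceil$ proves the lower bound.

The upper bound is proved in Appendices A.2–A.4. The idea is that the holder of $P$ can draw a class $j$ from the forecast, simulate $Q_j$, and act as the holder of $Q$ would. If forecasts spread over about $r$ classes, the draw is right with probability about $1/r$. A wrong draw is a class that $P$ confuses with the truth. Since there are only $K$ classes, such pairs must overlap by about $r/K$. Dominance forces the same overlap in $Q$, so either the simulated action sometimes succeeds or $Q$ itself sometimes fails. The two contributions add up to $1/r+r/K\ge2/\sqrt K$.

To keep the constant for uneven forecasts and priors, the proof uses overlaps at the asymmetric threshold $t=7$.

### 3.2 An Exact Bound for Solvable Tasks

**Theorem 3.2 (Solvable tasks).** *Let $K\ge5$ and $P\succeq_sQ$. For every prior and every task with $V(Q)=1$,*
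$$V(P)\;\ge\;\frac2{1+\sqrt{K-1}}.$$
*If $K=q^2+1$ for an odd prime power $q$, a search-equivalent pair attains equality.*

Proofs are in Appendices A.5 and B. In the extremal example, the classes are the points of a classical inversive plane. Its circles have $q+1$ points and come in two types. The classifier $P$ reports a circle of the first type through the true class, and $Q$ reports one of the second type. Each action is a treatment that works on one circle of the second type. Distinct circles share at most two points, so $P$ can cover only two of its $q+1$ candidates.

These classifiers tie on every search score. They also tie on log loss, accuracy and every other score that treats the labels symmetrically. Yet at $K=10$ one always finds an effective treatment, and the other does so half the time.

**Remark 3.3.** The shortfall on unsolvable tasks can be larger than Theorem 3.2 suggests. Take classes $0,\dots,4$ with prior $(\frac12,\frac18,\frac18,\frac18,\frac18)$. Let $P$ output $i$ under class $i\ge1$, and a uniform element of $\{1,\dots,4\}$ under class $0$. Let $Q$ say "yes" always under classes $i\ge1$, and with probability $\frac14$ under class $0$. Then $P\succeq_sQ$. For the task of deciding whether $I=0$, the shortfall is $\frac78-\frac12=\frac38>\frac13$.

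## 4. Standard Metrics under Search Dominance

Write $H(P)=\mathbb E[-\ln p_I]$ for expected log loss.

**Proposition 4.1 (Accuracy and log loss).** *Over all priors and all pairs $P\succeq_sQ$,*
$$\sup\,[\mathrm{Acc}(Q)-\mathrm{Acc}(P)]=\max_{r\in[K]}\Big(1-\frac1r\Big)\Big(1-\frac rK\Big),$$
$$\sup\,[H(P)-H(Q)]=\ln K-\ln\ln K-1+o(1).$$
*Both formulas remain true over search-equivalent pairs.*

The proof is in Appendix C. With four and seven classes, the sizes studied by Flores et al., search-equivalent classifiers can differ in accuracy by $1/4$ and $8/21$. Table 1 evaluates the example from the introduction.

| Classifier | Pandora's Regret | Expected tests | Accuracy | Log loss |
|---|---|---|---|---|
| Shortlist of ten | $1/33$ | 5.5 | 0.10 | 2.30 |
| All or nothing | $1/33$ | 5.5 | 0.91 | 0.42 |

*Table 1: Population values for the pair in (3), with $K=100$ and $r=10$.*

**Summary.** Accuracy is already a worst-case task, up to $O(1/K)$. Reporting it alongside a search score does not remove the blind spot, because the pair in Theorem 3.2 ties on both. None of this conflicts with strict propriety, which detects information lost by post-processing. In our search-equivalent examples, neither classifier is a post-processing of the other.

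## 5. Beyond Pairwise Scores

One might try to repair the score by adding terms that involve more classes. Write $P\succeq_mQ$ if, for every set $A$ of at most $m$ classes, one kernel maps $P_i$ to $Q_i$ for all $i\in A$. Then $P$ does at least as well on any sum of decision problems that each involve at most $m$ classes. Define $\Delta_{K,m}$ like $\Delta_K$, using $\succeq_m$. Proposition 2.1 says that $\Delta_{K,2}=\Delta_K$.

**Theorem 5.1 (Higher-order comparisons).** *There is an absolute constant $C$ such that, for $2\le m\le K$,*
$$\max\Big\{\frac2{\sqrt K+13},\,\frac mK\Big\}\;\le\;1-\Delta_{K,m}\;\le\;C\Big(\frac1{\sqrt K}+\frac mK\Big)\ln K.$$
*Moreover:*

*(i) If $m=o(K^{1/4})$, then $1-\Delta_{K,m}=(2+o(1))/\sqrt K$.*

*(ii) If $m\le K^{1/2-\gamma}$ for a fixed $\gamma>0$, then $1-\Delta_{K,m}=\Theta_\gamma(K^{-1/2})$.*

The proof is in Appendix D. The term $m/K$ comes from serving the $m$ most common classes and ignoring the rest. Up to a logarithm, this is all that higher-order comparisons add to the guarantee from search.

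## 6. Conclusion, Limitations, and Future Work

Winning for every searcher means being more informative about every pair of classes. On other tasks, this improves on the trivial shortfall bound of $1$ by about $2/\sqrt K$, and no more. The result supports matching the score to the intended decision: a model selected for search should be evaluated again before it is used for something else.

**Limitations.** We study population values for calibrated classifiers. The extremal examples are constructed, and we do not claim that trained models resemble them. Theorem 3.1 leaves the coefficient of $1/K$ undetermined. Theorem 5.1 has a logarithmic gap outside cases (i) and (ii).

**Future Directions.** We do not know whether inversive planes are extremal among all tasks when $q$ is large. It would also be useful to find conditions, checkable on a trained model, under which search dominance gives a small shortfall.

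## Appendix A. Guarantees from Search Dominance

We first prove Proposition 2.1. We then bound a weighted sum of overlaps from above in terms of the task (A.2), and from below in terms of $K$ (A.3). Comparing the bounds gives Theorem 3.1 (A.4). A refinement gives the inequality in Theorem 3.2 (A.5).

Throughout, $\vec p$ is the forecast of $P$. Put
$$Z=p_I(X),\qquad G_{ij}=\mathbb E[p_ip_j].$$
Then $\mathbb Ef(Z)=\mathbb E\sum_{i:p_i>0}p_if(p_i)$ for any $f$. The matrix $G$ is symmetric, with row sums $\pi_i$ and trace $\mathbb EZ$.

Given a task, let $a_y$ be an optimal action at output $y$ of $Q$. Write $Q_i[\cdot]$ for expectation under $Q_i$, and set
$$u_j(y)=u(a_y,j),\qquad\beta_i=1-Q_i[u_i],\qquad v_i=\mathbb E\Big[p_i\max_a\sum_jp_ju(a,j)\Big].$$
Thus $\sum_i\pi_i\beta_i=1-V(Q)$ and $\sum_iv_i=V(P)$. Every action $a_y$ is also available to the holder of $P$, so
$$\sum_jG_{ij}\,u_j(y)\le v_i\qquad\text{for all }i,y.\tag{4}$$

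### A.1 Proof of Proposition 2.1

The term for $\{i,j\}$ in (1) equals
$$\pi_ic_j\,O^P_{ij}\!\Big(\frac{\pi_jc_i}{\pi_ic_j}\Big),$$
so condition 2 implies condition 1. Conversely, fix $c_i,c_j$ and let the other costs tend to zero. Any pair term involving another class $k$ is at most $c_k$, so only the term for $\{i,j\}$ survives. The ratio $c_i/c_j$ is arbitrary, which gives condition 2 for $i\ne j$. For $i=j$ both overlaps equal $\min(1,t)$.

The equivalence of conditions 2 and 3 is Blackwell's (1953) theorem for dichotomies: a kernel between two-state experiments exists exactly when the first has no larger Bayes testing error under every prior. ∎

### A.2 From overlaps to payoffs

**Lemma A.1.** *If $P\succeq_sQ$ and $t\ge1$, then*
$$\sum_{i,j}G_{ij}O^P_{ij}(t)\;\le\;1-V(Q)+V(P)+(t-1)V(P)\max_i\beta_i.$$

*Proof.* The function $f=u_i(1-u_j)$ takes values in $[0,1]$. A minimum is at most any convex combination, so for all $i,j$,
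$$O^P_{ij}(t)\le O^Q_{ij}(t)\le Q_i[1-f]+t\,Q_j[f].$$
Multiply by $G_{ij}$ and sum. By symmetry of $G$, we may exchange $i$ and $j$ in the last term. This gives
$$\sum_{i,j}G_{ij}O^P_{ij}(t)\le\sum_{i,j}G_{ij}\,Q_i\Big[(1-u_i)+u_j\big(1+(t-1)(1-u_i)\big)\Big].$$
Sum over $j$ using (4). The right side is at most $\sum_i\pi_i\beta_i+\sum_iv_i\big(1+(t-1)\beta_i\big)$, and the lemma follows. ∎

### A.3 Every classifier has large weighted overlap

**Lemma A.2.** *For every classifier and prior on $K\ge2$ classes,*
$$\sum_{i,j}G_{ij}O^P_{ij}(7)\;\ge\;\frac2{\sqrt K+1}.$$

*Proof.* The diagonal terms sum to $\kappa=\mathbb EZ>0$. We may assume $\kappa<1$. Let $W$ be the sum of the other terms.

With $\ell_i=p_i/\pi_i$, we have $O^P_{ij}(t)=\mathbb E\min(\ell_i,t\ell_j)$. Hence
$$O^P_{ij}(7)+O^P_{ji}(7)=\mathbb E\min(\ell_i+\ell_j,\;8\ell_i,\;8\ell_j).$$
Multiply the three entries of this minimum by $\pi_i+\pi_j$. The results are at least $4\sqrt{p_ip_j}$, $8p_i$ and $8p_j$, respectively. Each of these is at least $8p_ip_j/(p_i+p_j)$, where $0/0=0$.

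Set $N_{ij}=\mathbb E[p_ip_j(p_i+p_j)]$. When $G_{ij}>0$, Cauchy–Schwarz gives
$$O^P_{ij}(7)+O^P_{ji}(7)\ge\frac8{\pi_i+\pi_j}\,\mathbb E\frac{p_ip_j}{p_i+p_j}\ge\frac{8\,G_{ij}^2}{(\pi_i+\pi_j)N_{ij}}.$$
By symmetry of $G$ and Hölder's inequality,
$$W\ge4\sum_{i\ne j,\;G_{ij}>0}\frac{G_{ij}^3}{(\pi_i+\pi_j)N_{ij}}\ge\frac{4\big(\sum_{i\ne j}G_{ij}\big)^3}{\sum_{i\ne j}(\pi_i+\pi_j)\cdot\sum_{i\ne j}N_{ij}}.$$
The three sums are
$$\sum_{i\ne j}G_{ij}=1-\kappa,\qquad\sum_{i\ne j}(\pi_i+\pi_j)=2(K-1),\qquad\sum_{i\ne j}N_{ij}=2\,\mathbb E[Z(1-Z)]\le2\kappa(1-\kappa).$$
Therefore
$$\kappa+W\ge\kappa+\frac{(1-\kappa)^2}{(K-1)\kappa}=\frac{K\kappa+1/\kappa-2}{K-1}\ge\frac{2\sqrt K-2}{K-1}=\frac2{\sqrt K+1}.\qquad∎$$

### A.4 Proof of the upper bound in Theorem 3.1

Take a counterexample with the fewest classes, and let $g=V(Q)-V(P)$. With one class $g=0$, so $K\ge2$.

We claim that $1-\beta_i>g$ for every $i$. Otherwise, delete class $i$ and renormalize the prior. Dominance is preserved. Since payoffs are nonnegative, the new shortfall is at least
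$$\frac{V(Q)-\pi_i(1-\beta_i)-V(P)}{1-\pi_i}\ge g.$$
The asserted upper bound increases with $K$, so this would be a smaller counterexample.

Put $s=1-g$. Then $\max_i\beta_i\le s$ and $V(P)\le s$. Lemmas A.1 and A.2 yield
$$s+6s^2\ge\frac2{\sqrt K+1}.$$
But a counterexample has $s<2/(\sqrt K+13)$, so
$$s+6s^2<\frac{2(\sqrt K+25)}{(\sqrt K+13)^2}<\frac2{\sqrt K+1}.$$
This is a contradiction. ∎

### A.5 Proof of the inequality in Theorem 3.2

Put $q=\sqrt{K-1}$ and $r=q+1\ge3$. These need not be integers. Since $V(Q)=1$, we have $u_j(y)=1$ whenever $Q_j(y)>0$. Letting $t\to\infty$ in Proposition 2.1 gives
$$w_{ij}:=P_i\{x:P_j(x)>0\}\;\le\;Q_i\{y:Q_j(y)>0\}\;\le\;Q_i[u_j].\tag{5}$$
We derive two lower bounds on $V(P)$ and combine them.

**Simulating one class.** Average (4) over $y\sim Q_i$, sum over $i$, and apply (5):
$$V(P)\ge\mathbb EZ+\sum_{i\ne j}G_{ij}w_{ij}.$$
We have $\pi_iw_{ij}=\mathbb E[p_i\mathbf 1(p_j>0)]$. By Cauchy–Schwarz, for any real $b$,
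$$G_{ij}w_{ij}\ge\frac{\big(\mathbb E[p_i\sqrt{p_j}]\big)^2}{\pi_i}\ge2b\,\mathbb E[p_i\sqrt{p_j}]-b^2\pi_i.$$
Take $b=1/(q\sqrt r)$ and sum over $i\ne j$ to obtain
$$V(P)\ge\mathbb E\Big[Z+\frac{2(1-Z)}{q\sqrt{rZ}}\Big]-\frac1r.\tag{6}$$

**Covering two classes.** If $p_i(x)$ and $p_j(x)$ are both positive, then $w_{ij}>0$. By (5), some action pays $1$ on both classes. This includes the case $i=j$. So at every output, $P$ earns at least the sum of its two largest probabilities. The weights $\min(2p_i,1)$ lie in $[0,1]$ and sum to at most $2$. Therefore
$$V(P)\ge\mathbb E\min(2Z,1).\tag{7}$$

**Combining the bounds.** Adding $q$ times (6) to (7) gives
$$rV(P)\ge\mathbb EF(Z)-\frac qr,\qquad F(z)=qz+\frac{2(1-z)}{\sqrt{rz}}+\min(2z,1).$$
It suffices to show that $F\ge3-1/r$ on $(0,1]$, since then $rV(P)\ge2$.

Write $\xi=\sqrt{rz}$. For $z\le\frac12$,
$$F(z)-3+\frac1r=\Big(\xi^2+\frac2\xi-3\Big)+\frac{(\xi-1)^2}r\ge0.$$
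For $z\ge\frac12$ we have $\xi>1$. Using $r\ge3$,
$$F(z)-3+\frac1r=\xi^2+\frac2\xi-2-\frac{\xi^2+2\xi-1}r\ge\frac13\Big(2\xi^2-2\xi+\frac6\xi-5\Big).$$
Since $2\xi^2\ge5\xi-\frac{25}8$, the last bracket is at least $3\xi+6/\xi-\frac{65}8\ge6\sqrt2-\frac{65}8>0$. ∎

## Appendix B. The Extremal Classifiers

We use the elliptic quadric model of the classical inversive plane (see Dembowski, 1968). Let $q$ be an odd prime power, and let $N(z)=z^{q+1}$ be the norm from $\mathbb F_{q^2}$ to $\mathbb F_q$. We need two standard facts about quadratic forms over $\mathbb F_q$:

- A nondegenerate ternary form vanishes on exactly $q+1$ projective points.
- A binary form with no nontrivial zero is equivalent to $N$, which takes all nonzero values equally often.

On the four-dimensional space $\mathbb F_q\oplus\mathbb F_q\oplus\mathbb F_{q^2}$, consider
$$\Phi(x_0,x_1,z)=N(z)-x_0x_1,\qquad\langle e,e'\rangle=\Phi(e+e')-\Phi(e)-\Phi(e').$$
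The classes are the $q^2+1$ projective zeros of $\Phi$. They are represented by $e_z=(1,N(z),z)$ and $e_\infty=(0,1,0)$.

For a projective point $h$ with $\Phi(h)\ne0$, the *circle* $C_h$ consists of the classes orthogonal to $h$. By the first fact it has $q+1$ elements. Its *type* records whether $\Phi(h)$ is a square.

**Three classes lie on at most one circle.** We have $\langle e_z,e_{z'}\rangle=-N(z-z')$ and $\langle e_z,e_\infty\rangle=-1$, so distinct classes are never orthogonal. The Gram determinant of three distinct classes is twice the product of their three inner products, which is nonzero. Their orthogonal complement is therefore a single projective point.

**Two classes lie on $(q+1)/2$ circles of each type.** Their orthogonal complement is two-dimensional. It contains no class, since no class is orthogonal to two distinct classes. By the second fact, $\Phi$ is a square on exactly half of its $q+1$ projective points.

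Counting pairs now shows that each class lies on $q(q+1)/2$ circles of each type. Give every circle weight $2/(q(q+1))$. The two types then define list classifiers $P$ and $Q$. Both have $\lambda(\{i,j\})=1/q$ for all $i\ne j$, so they are search-equivalent by (2).

Use the uniform prior. Let the actions be the circles of $Q$'s type, with payoff $1$ if the circle contains the true class and $0$ otherwise. Then $V(Q)=1$. Every action meets every output of $P$ in at most two classes, so $V(P)\le2/(q+1)$. By Appendix A.5, equality holds. ∎

## Appendix C. Accuracy and Log Loss

**Accuracy.** Every forecast is a mixture, over $r\in[K]$, of the uniform distributions on its top $r$ classes. On forecasts with a fixed ordering, both $\max_ip_i$ and $\sum_{i,j}\min(p_i,p_j)$ are linear. At the $r$th uniform distribution they equal $1/r$ and $r$.

Let $R_P$ be the random mixture index for $P$, and define $R_Q$ likewise. Then $\mathrm{Acc}(P)=\mathbb E[1/R_P]$. Dominance at unit costs gives $\mathbb ER_P\le\mathbb ER_Q$. Since $1/r\le1-(r-1)/K$ on $[1,K]$,
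$$\mathrm{Acc}(Q)-\mathrm{Acc}(P)\le\mathbb E\Big[1-\frac{R_P-1}K-\frac1{R_P}\Big]\le\max_{r\in[K]}\Big(1-\frac1r\Big)\Big(1-\frac rK\Big).$$
The pair in (3) attains this value.

**Log loss.** Let $\Psi(P)=\mathbb E\big[(\sum_i\sqrt{p_i})^2\big]$. The identity
$$\sqrt{ab}=\frac14\int_0^\infty\min(a,tb)\,t^{-3/2}\,dt$$
and Proposition 2.1 give $\Psi(P)\le\Psi(Q)$. Two applications of Jensen's inequality give $H(P)\le\ln\Psi(P)$.

Put $L=\ln^4K$, with $K$ large enough that $1<L<K$. For a forecast $\vec p\,'$ of $Q$, let $e$ be the total mass of its entries that are at most $L/K$. Its entropy is at least $e\ln(K/L)$. Also,
$$\Big(\sum_i\sqrt{p'_i}\Big)^2\le\big(\sqrt{Ke}+\sqrt{K/L}\big)^2\le K\big(e+3/\sqrt L\big).$$
Taking expectations,
$$\Psi(Q)\le\frac K{\ln(K/L)}\Big(H(Q)+\frac3{\ln K}\Big).$$
Using $\ln x\le x-1$, we conclude that
$$H(P)-H(Q)\le\ln K-\ln\ln(K/L)-1+\frac3{\ln K}=\ln K-\ln\ln K-1+o(1).$$
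For the pair in (3), the difference is $\ln r-\frac{r-1}{K-1}\ln K$. Taking $r=\lceil K/\ln K\rceil$ matches the bound. ∎

## Appendix D. Comparisons of $m$ Classes

### D.1 Lower bounds on $1-\Delta_{K,m}$

Since $\succeq_m$ implies $\succeq_s$, Theorem 3.1 gives the bound $2/(\sqrt K+13)$. For the other bound, let $A$ contain the $m$ most common classes. Apply the kernel for $A$ and act as $Q$ would. Nothing is lost on $A$, so the shortfall is at most $\sum_{i\notin A}\pi_i\le1-m/K$.

### D.2 From a few matching marginals to exact dominance

Let $Q^\varepsilon$ output a blank with probability $\varepsilon$, independently of the class, and follow $Q$ otherwise.

**Lemma D.1.** *Let $P,Q$ be list classifiers and let $d\ge2$. Suppose that*

- $\lambda_P(U)=\lambda_Q(U)$ *for $1\le|U|\le d$;*
- $\lambda_P(U)\le1/(2m)$ *for $|U|=2$;*
- $\lambda_P(U),\lambda_Q(U)\le\tau$ *for $|U|=d+1$.*

*Then $P\succeq_mQ^\varepsilon$ whenever $2^{d+1}\binom md\tau\le\varepsilon\le1$.*

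*Proof.* Fix $A$ with $|A|\le m$. Given the trace $B\cap A$ of an output list, the law of $B$ is the same under every class in that trace. It therefore suffices to simulate the trace of $Q^\varepsilon$ from the trace of $P$. The traces of $P$ and $Q$ are list classifiers on $A$. Call their weights $\mu$ and $\nu$.

*The traces are close.* Fix $i\in A$ and let $D=(B\cap A)\setminus\{i\}$. Expand $\prod_{j\in D}(1+(z_j-1))$ in formal variables $z_j$. Grouping the subsets of size at least $d$ by their $d$ smallest elements gives
$$\prod_{j\in D}z_j=\sum_{\substack{U\subseteq D\\|U|<d}}\prod_{j\in U}(z_j-1)+\sum_{\substack{U\subseteq D\\|U|=d}}\;\prod_{j\in U}(z_j-1)\prod_{\substack{j\in D\\j>\max U}}z_j.$$
Take expectations under $P_i$ and under $Q_i$. The coefficients on the left are the law of $D$, and the probability that $U\subseteq D$ is $\lambda(U\cup\{i\})$. So the first sum has the same expectation in both cases. The coefficients of the expected second sum have $\ell_1$ norm at most $2^d\binom md\tau\le\varepsilon/2$. The two laws are thus within $\varepsilon$ in $\ell_1$, which means
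$$\sum_{S\ni i}\big(\nu(S)-\mu(S)\big)_+\le\varepsilon/2.\tag{8}$$
A union bound also gives $\mu(\{i\})\ge1/2$.

*The kernel.* On seeing trace $S$, output $S$ with probability $(1-\varepsilon)\min\{1,\nu(S)/\mu(S)\}$. If $S=\{i\}$, also output each $S'\ni i$ with additional probability
$$(1-\varepsilon)\,\frac{\big(\nu(S')-\mu(S')\big)_+}{\mu(\{i\})}.$$
By (8), these additional probabilities total at most $\varepsilon$. Output a blank with the remaining probability.

Under class $i\in A$, each $S\ni i$ is produced with probability
$$(1-\varepsilon)\Big[\min\{\mu(S),\nu(S)\}+\big(\nu(S)-\mu(S)\big)_+\Big]=(1-\varepsilon)\,\nu(S).$$
No other list is produced, so the blank has probability $\varepsilon$. ∎

### D.3 Upper bounds on $1-\Delta_{K,m}$

Splitting a class into identical copies preserves dominance and task values. Hence $\Delta_{K,m}$ is nondecreasing in $K$. In each construction below, the prior is uniform and the task is to name a list of $Q$ that contains the true class. Thus $V(Q^\varepsilon)\ge1-\varepsilon$.

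**Part (i).** By the prime number theorem, there is an odd prime $q\sim\sqrt K$ with $q^2+1\le K$. For large $K$, the classifiers of Appendix B satisfy Lemma D.1 with $d=2$ and $\tau=2/q^2$. Therefore
$$1-\Delta_{K,m}\le\frac2{q+1}+\frac{8m^2}{q^2}=\frac{2+o(1)}{\sqrt K}.$$

**Polynomial lists.** Let $q\ge2m$ be prime, let $E\subseteq\mathbb F_q$ have $n$ elements, and take $E\times\mathbb F_q$ as the classes. Let $P$ output the graph over $E$ of a uniformly random polynomial of degree at most $d$ through the true class. Define $Q$ in the same way using monic polynomials of degree $d+1$.

For $1\le|U|\le d+1$, interpolation shows that both classifiers have $\lambda(U)=q^{1-|U|}$ if the points of $U$ have distinct first coordinates, and $\lambda(U)=0$ otherwise. A list of $P$ and a list of $Q$ share at most $d+1$ points. Lemma D.1 gives, whenever $nq\le K$,
$$1-\Delta_{K,m}\le\frac{d+1}n+2\Big(\frac{2m}q\Big)^d.\tag{9}$$
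If the last term exceeds $1$, this holds trivially.

**Part (ii).** For large $K$, apply (9) with a prime $q\in[\sqrt K/2,\sqrt K]$, with $n=q$, and with $d=\lceil1/\gamma\rceil+1$. The first term is $O_\gamma(K^{-1/2})$ and the second is $O_\gamma(K^{-1})$.

**General $m$.** Put $M=m+\sqrt K$ and choose a prime $q\in[4M,8M]$. If $q>K$, then $M/K>1/8$ and the claim is trivial. Otherwise take $n=\lfloor K/q\rfloor$, so that $K/(16M)\le n\le q$, and take $d=\lceil\log_2K\rceil$. Then (9) gives
$$1-\Delta_{K,m}\le\frac{16(d+1)M}K+\frac2K,$$
which completes the proof of Theorem 5.1. ∎
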